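# The Critical Angle of Rank-2 Secant Updates Is π/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general symmetric rank-2 secant update contains a free vector, and it has a compact representation for every choice of that vector. We determine how freely the vector may be chosen. Classical local theory requires its deviation from a reference vector to vanish with the steps. We prove that local Q-superlinear convergence holds for arbitrary vectors within an angle $\phi$ of the BFGS or DFP vector, measured in the metric of the Hessian, if and only if $\phi<\pi/8$. The threshold is the same in every dimension $d\ge2$. For unbiased random vectors the sharp threshold is relative variance one. We also find the exact trade-off between the angle and the conditioning of the Hessian estimates, and we prove local superlinear convergence of Bofill's update at saddle points. The proofs use a potential built from a Schatten quasi-norm of small exponent.

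**Key words.** quasi-Newton, rank-2 update, compact representation, superlinear convergence, bounded deterioration, Schatten quasi-norm

**MSC codes.** 90C53, 65K05, 90C30, 15A60

## 1. Introduction

Secant methods minimize a smooth function $f:\mathbb R^d\to\mathbb R$ using only its gradient $g=\nabla f$. Several of the best known ones, including BFGS, DFP, the Powell-symmetric-Broyden (PSB) method and Greenstadt's method, come from one rank-2 formula by fixing a single vector (Dennis [7], Greenstadt [11], Dennis and Moré [8]). Brust [3] recently derived compact representations for an arbitrary sequence of these vectors. He proposed designing new methods by substituting other vectors, including random ones.

Every choice can therefore be implemented efficiently. This article asks which choices converge, and answers with sharp thresholds.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|E|=(E^2)^{1/2}$ for symmetric $E$. For a matrix $X$ and vectors $a,b$ we set $X_{ab}=a^TXb$, without complex conjugation. Angles are angles between lines, so they lie in $[0,\pi/2]$ and their sines obey the triangle inequality.

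Two standard inequalities are used. If $W\succ0$ and $\operatorname{cond}(W)\le\kappa$, Kantorovich's inequality gives
$$\sin\angle(x,Wx)\le\frac{\kappa-1}{\kappa+1}.\tag{1.1}$$
For $0<p\le1$ and symmetric $E,F$ (McCarthy [16]),
$$\operatorname{tr}|E+F|^p\le\operatorname{tr}|E|^p+\operatorname{tr}|F|^p.\tag{1.2}$$

## 2. Rank-2 Updates with a Free Vector

Let $g(w_*)=0$ and $A=\nabla^2f(w_*)$. We assume that, on the ball $\|w-w_*\|\le1/L$, the function $f$ is $C^2$ and
$$\|\nabla^2f(w)-A\|\le L\|w-w_*\|.$$
Except in Theorem 3.8, $A\succ0$. The iteration is
$$w_{k+1}=w_k+s_k,\qquad s_k=-H_kg_k,\qquad y_k=g_{k+1}-g_k,\qquad B_k=H_k^{-1},$$
with $H_0$ symmetric. We put $\sigma_k=\|w_k-w_*\|$. A run that reaches $w_*$ stops and counts as superlinearly convergent.

The update acts on $Z_k=H_k$ (inverse form) or on $Z_k=B_k$ (direct form):
$$Z_{k+1}=Z_k+\frac{r_kv_k^T+v_kr_k^T}{v_k^Ta_k}-\frac{r_k^Ta_k}{(v_k^Ta_k)^2}v_kv_k^T,\qquad r_k=b_k-Z_ka_k.\tag{2.1}$$
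Here $v_k\neq0$ is the free vector. The table defines the remaining symbols and lists the classical choices.

| form | $a_k$ | $b_k$ | $Z_*$ | $\Vert x\Vert_*^2$ | $v_k=b_k$ | $v_k=a_k$ |
|---|---|---|---|---|---|---|
| inverse | $y_k$ | $s_k$ | $A^{-1}$ | $x^TAx$ | BFGS | Greenstadt |
| direct | $s_k$ | $y_k$ | $A$ | $x^TA^{-1}x$ | DFP | PSB |

Because the steps have unit length parameter,
$$r_k=-H_kg_{k+1}\ \text{ (inverse)},\qquad r_k=g_{k+1}\ \text{ (direct)}.\tag{2.2}$$

Let $E_k=Z_k-Z_*$ and $u_k=a_k/\|a_k\|$. The scale of $v_k$ does not matter, so in proofs we take $v_k=u_k+z_k$ with $z_k\perp u_k$. Then $\|z_k\|=\tan\angle(v_k,a_k)$. With $e_k=(b_k-Z_*a_k)/\|a_k\|$ we obtain
$$r_k=\|a_k\|(e_k-E_ku_k),\qquad E_{k+1}=(I-v_ku_k^T)E_k(I-u_kv_k^T)+F_k,\tag{2.3}$$
where $F_k=e_kv_k^T+v_ke_k^T-(e_k^Tu_k)v_kv_k^T$ has rank at most two. Near $w_*$ we have $\|e_k\|=O(\sigma_k+\sigma_{k+1})$. For quadratics, $e_k=0$.

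### 2.1. Bounded Deterioration

The basic convergence theorem for (2.1) is due to Broyden, Dennis and Moré [2]. It assumes that $\|Mv_k-M^{-1}a_k\|/\|M^{-1}a_k\|$ tends to zero like a power of $\|a_k\|$, for a fixed symmetric matrix $M$. The projections in (2.3) are then orthogonal in a fixed metric up to summable errors, and a weighted Frobenius norm of $E_k$ stays bounded. The least-change theories of Dennis and Walker [9] and Martínez [15] likewise rest on asymptotically orthogonal projections, as does the tensor extension of Welzel and Hauser [19].

Sharper tools exist for special vectors. For BFGS and the Broyden class these include the trace and determinant potential (Byrd and Nocedal [6], Byrd, Liu and Nocedal [5]) and explicit rates $(C/k)^{k/2}$ (Rodomanov and Nesterov [18], Jin and Mokhtari [13]). Multipoint methods choose $v_k$ to preserve earlier secant information (Burdakov, Martínez and Pilotta [4]). Randomized quasi-Newton methods, such as those of Lin, Ye and Zhang [14], sample the direction in which the Hessian is probed and need Hessian-vector products. For unsymmetric rank-1 updates, Gay [10] proved finite termination on linear systems for a general free vector, and Griewank [12] related the convergence rate to the singular values of the initial error.

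These results do not cover arbitrary vectors in a cone of fixed aperture. Indeed, such a cone admits no bound on $E_k$ that is valid for all sequences of directions. By (4.1) below, if the $u_k$ turn in a plane by an angle $\phi>0$ per step, vectors with $\angle(v_k,u_k)=\phi$ can multiply $\|E_k\|$ by $1/\cos^2\phi$ at every step. A proof must use the way the method produces its next direction.

### 2.2. Contributions

We show that the admissible cone around BFGS and DFP has half-angle exactly $\pi/8$ (Theorem 3.1). For unbiased random vectors the threshold is relative variance one, around any of the four classical updates (Theorem 3.2). Both results follow from a one-step inequality, Lemma 3.4, whose constants do not depend on the dimension.

The same technique determines the cone around Greenstadt's update and PSB within a factor of two (Corollary 3.6). It gives a sharp criterion for matrices far from the Hessian (Theorem 3.7), and a convergence proof for Bofill's update (Theorem 3.8). To our knowledge all of these results are new.

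## 3. Admissible Vectors

Let $\phi_k$ be the angle between $v_k$ and $b_k$ in the inner product of $\|\cdot\|_*$. Thus $\phi_k=0$ gives BFGS or DFP. For an exponent $p>0$ define
$$\rho_k=\operatorname{tr}|E_k|^p+\sigma_k^p.$$
Constants $C$ may depend on $p$, $L$, $\|A\|$, $\|A^{-1}\|$ and the stated bounds on the vectors, but not on $d$. The two main theorems hold for both forms of (2.1).

**Theorem 3.1.**

(a) *Let $\phi<\pi/8$. There is $p_0=p_0(\phi)>0$, and for each $p\in(0,p_0]$ a constant $C$, with the following property. If $C\rho_0<1$ and $\phi_k\le\phi$ for all $k$, then the iteration is well defined, converges Q-superlinearly to $w_*$, and satisfies*
$$\sup_k\rho_k+\sum_k\Big(\frac{\sigma_{k+1}}{\sigma_k}\Big)^p\le C\rho_0.\tag{3.1}$$

(b) *Let $f$ be any strictly convex quadratic with $d\ge2$. There are $(w_0,H_0)$ arbitrarily close to $(w_*,A^{-1})$, and vectors with $\phi_k\le\pi/8$, for which all $H_k$ are positive definite and $\inf_k\sigma_k>0$.*

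For random vectors, $\mathbb E_k$ denotes expectation conditional on everything computed before $v_k$ is drawn.

**Theorem 3.2.** *Let $x_k$ be random with $x_k^Ta_k=0$ and $\mathbb E_kx_k=0$. Suppose that one of the following holds throughout the run:*
$$v_k=b_k+x_k,\quad\mathbb E_k\|x_k\|_*^2\le\tau^2\|b_k\|_*^2;\qquad\text{or}\qquad v_k=a_k+x_k,\quad\mathbb E_k\|x_k\|^2\le\tau^2\|a_k\|^2.$$

(a) *If $\tau<1$, then for every sufficiently small $p$ there is $C$ such that, with probability at least $1-C\rho_0$, the iteration is well defined and converges Q-superlinearly to $w_*$.*

(b) *If $\tau=1$, $d\ge3$ and $f=\frac12\|w\|^2$, there are such vectors, and starts arbitrarily close to $(0,I)$, for which $\sigma_{k+1}/\sigma_k$ equals a positive constant in every realization.*

Parts (a) are proved in Section 3.2 and parts (b) in Section 4.

The angle in Theorem 3.1 can be tested without knowing $A$, because replacing $A$ by $B_0$ changes all angles by $O(\|E_0\|)$. The second rule in Theorem 3.2 needs no Hessian information at all. For example, in the inverse form one may add to $y_k$ a uniformly distributed orthogonal vector of length $\tau\|y_k\|$. By the arithmetic-geometric mean inequality, (3.1) also gives the explicit rate $\sigma_k\le(C\rho_0/k)^{k/p}\sigma_0$ throughout the cone.

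### 3.1. A Potential Function

In this section $E$ is symmetric, $\|u\|=1$, $v=u+z$ with $z\perp u$, and
$$E'=(I-vu^T)E(I-uv^T).$$
For $p,\beta\in(0,\frac12]$ define
$$\Psi(E,u)=\gamma_p\Big(\frac1p\operatorname{tr}|E|^p-\beta\,u^T|E|^pu\Big),\qquad\gamma_p=\frac{\pi p/2}{\sin(\pi p/2)}\in[1,1.2].$$
The second term has a simple purpose. An update whose direction nearly misses the large eigenvalues of $E$ may increase them. The next direction, however, is close to $Eu$ and so points toward them. The second term credits this in advance.

We study $\Psi$ one scale at a time. For $t>0$ let
$$N=(I+iE/t)^{-1}=X-iY,\qquad G=I-N=(i/t)EN,$$
where $X=t^2(t^2I+E^2)^{-1}$ and $Y=tE(t^2I+E^2)^{-1}$. Then $0\preceq X\preceq I$ and $\|N\|,\|G\|\le1$. For real $x$,
$$\|Nx\|^2=X_{xx},\qquad\|Gx\|^2=\|x\|^2-X_{xx}.$$
Primes denote the same matrices formed from $E'$.

Let $d\mu=pt^{p-1}dt$ on $(0,\infty)$. The beta integral and an integration by parts give
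$$\int\frac{\lambda^2}{t^2+\lambda^2}\,d\mu=\gamma_p|\lambda|^p,\qquad\int\log|1+i\lambda/t|\,d\mu=\frac{\gamma_p}p|\lambda|^p.\tag{3.2}$$
Consequently,
$$\Psi(E,u)=\int\Big(\log|\det(I+iE/t)|-\beta(1-X_{uu})\Big)\,d\mu.\tag{3.3}$$

Adding a symmetric $F$ to $E$ changes $X_{uu}$ by at most $\min(1,\|F\|/t)$, by the resolvent identity. This bound has integral $\|F\|^p/(1-p)$. Together with (1.2), it yields
$$\Psi(E+F,u)\le\Psi(E,u)+\frac3p\|F\|^p\qquad\text{if }\operatorname{rank}F\le2.\tag{3.4}$$

The effect of one update on (3.3) is described by a $2\times2$ matrix.

**Lemma 3.3.** *Let $\Delta=\det(I+iE'/t)/\det(I+iE/t)$. For every real vector $q$,*
$$\Delta=N_{uv}^2+G_{uu}N_{vv},\tag{3.5}$$
$$\Delta N'_{qq}=\Delta N_{qq}+N_{vv}G_{uq}^2+2N_{uv}G_{uq}N_{vq}-G_{uu}N_{vq}^2.\tag{3.6}$$

*Proof.* Put $\zeta=i/t$. As in the one-step compact representation of [3], we have $\zeta(E'-E)=UM^{-1}U^T$ with
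$$U=\begin{bmatrix}v&\zeta Eu\end{bmatrix},\qquad M=-\begin{bmatrix}0&1\\1&\zeta E_{uu}\end{bmatrix},\qquad\det M=-1.$$
Using $NU=[\,Nv\ \ Gu\,]$, $\zeta EG=\zeta E-G$ and $u^Tv=1$, we find
$$M+U^TNU=\begin{bmatrix}N_{vv}&-N_{uv}\\-N_{uv}&-G_{uu}\end{bmatrix}.$$
The identity $\Delta=\det(M+U^TNU)/\det M$ gives (3.5). The Woodbury formula $N'=N-NU(M+U^TNU)^{-1}U^TN$ gives (3.6). ∎

The next lemma is the central estimate. The angle $\pi/8$ enters through the term $\cos4\phi$.

**Lemma 3.4.** *Let $\theta=\|Eu\|>0$. Let $W\succ0$ commute with $E$ and satisfy $\operatorname{cond}(W)\le K$. Let $u'$ be a unit vector and $\chi=\angle(u',WEu)$.*

(a) *If $\|z\|\le\tan\phi$, $\phi\le\pi/8$ and $\beta=1/(4\cos^2\phi\cos2\phi)$, then*
$$\Psi(E',u')\le\Psi(E,u)-\big[\beta(\cos4\phi-\sin\chi)-110Kp\big]\theta^p.$$

(b) *If $z$ and $u'$ are random, $\mathbb E\|z\|^2\le\tau^2<1$ and $\beta=(1-\tau^2)/6$, then*
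$$\mathbb E\Psi(E',u')\le\Psi(E,u)-\big[\beta(1-\mathbb E\sin\chi)-2\|\mathbb Ez\|-110Kp\big]\theta^p.$$

*Proof.* In both cases $\beta\le\frac12$. Write $\xi=X_{uu}\in[0,1]$. By (3.3),
$$\Psi(E',u')-\Psi(E,u)=\int\Gamma\,d\mu,\qquad\Gamma=\log|\Delta|+\beta(X'_{u'u'}-\xi).$$

*Scales $t\ge\theta$.* Here $\|Gu\|\le\theta/t\le1$. Since $N_{uv}=1-G_{uv}$ and $\|v\|\ge1$, (3.5) gives $|\Delta|\le1+4\|v\|^2\theta/t$. Also $X'_{u'u'}-\xi\le1-\xi\le\theta/t$. Hence
$$\int_\theta^\infty\Gamma\,d\mu\le5\|v\|^2\frac p{1-p}\theta^p\le10p\|v\|^2\theta^p.\tag{3.7}$$

*Scales $t<\theta$.* Let $q=WEu/\|WEu\|$. Since $W$ commutes with $N$ and $\|NE\|\le t$, we have $\|Nq\|\le Kt/\theta$. Define the error term
$$\eta=\|v\|^2\big(u^T|Y|u+\|Nq\|\big)+v^T|Y|v.$$
Because $\int_0^\infty|Y|\,dt/t\preceq\frac\pi2I$,
$$\int_0^\theta\eta\,d\mu\le p\theta^p\int_0^\theta\eta\,\frac{dt}t\le(\pi+K)p\|v\|^2\theta^p\le5Kp\|v\|^2\theta^p.\tag{3.8}$$

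We have $|N_{uv}|^2=X_{uv}^2+Y_{uv}^2\le X_{uv}^2+\eta$ and $|G_{uu}||N_{vv}|\le(1-\xi)X_{vv}+\eta$. Thus (3.5) gives
$$|\Delta|\le D+2\eta,\qquad D=X_{uv}^2+(1-\xi)X_{vv}.\tag{3.9}$$
In (3.6) we use $|G_{uq}|^2\le\|Gu\|^2=1-\xi$ for the second term. Since $|\Delta|\le2\|v\|^2$, the other three terms have total modulus at most $5\|v\|^2\|Nq\|$. As $X'_{qq}\le|N'_{qq}|$, it follows that
$$|\Delta|X'_{qq}\le(1-\xi)X_{vv}+5\eta.\tag{3.10}$$
Finally, the only possible nonzero eigenvalues of $u'u'^T-qq^T$ are $\pm\sin\chi$, so
$$X'_{u'u'}\le X'_{qq}+\sin\chi.\tag{3.11}$$

*Part (a).* Let $\nu=1/(2\cos^2\phi)$, and note that
$$1-\nu=\nu-\tan^2\phi=2\beta\cos^22\phi.$$
We claim that $vv^T-2\beta uu^T\preceq\nu I$. On a plane containing $u$ and $z$, the difference of the two sides is
$$\begin{bmatrix}2\beta\sin^22\phi&-\|z\|\\-\|z\|&\nu-\|z\|^2\end{bmatrix}.$$
Its diagonal entries are nonnegative, and their product is at least $(2\beta\sin2\phi\cos2\phi)^2=\tan^2\phi\ge\|z\|^2$. This proves the claim. The matrix $vv^T-2\beta uu^T$ has at most one positive eigenvalue, so taking its trace against $X$ gives
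$$X_{vv}\le m:=\nu+2\beta\xi,\qquad m\ge\tfrac12.$$

By the Cauchy–Schwarz inequality, $D\le X_{vv}\le m$. Set $\lambda=|\Delta|/(m(1+4\eta))$. Then (3.9) and (3.10) give $0<\lambda\le1$ and $\lambda X'_{qq}\le1-\xi+10\eta$. Since $\log\lambda\le\lambda-1\le-(1-\lambda)\beta X'_{qq}$,
$$\log\lambda+\beta X'_{qq}\le\beta\lambda X'_{qq}\le\beta(1-\xi)+5\eta.$$
Combining this with (3.11) and $\log(m(1+4\eta))\le m-1+4\eta$, we obtain
$$\Gamma\le m-1+\beta(1-2\xi)+\beta\sin\chi+9\eta=-\beta(\cos4\phi-\sin\chi)+9\eta.$$
The dependence on $\xi$ has cancelled. Integrate over $(0,\theta)$, which has measure $\theta^p$. Then (3.7), (3.8) and $\|v\|^2\le2$ prove (a).

*Part (b).* Since $z\perp u$, we have
$$X_{uz}^2=\big(u^T(I-X)z\big)^2\le(1-\xi)(\|z\|^2-X_{zz}).$$
Expanding $D$ therefore gives
$$D=\xi+2X_{uz}+X_{uz}^2+(1-\xi)X_{zz}\le\xi+2X_{uz}+(1-\xi)\|z\|^2.$$
Next,
$$\log|\Delta|+\beta X'_{qq}\le|\Delta|-1+2\beta|\Delta|X'_{qq}.$$
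This is clear if $|\Delta|\ge\frac12$. Otherwise it follows from $|\Delta|-1-\log|\Delta|\ge\log2-\frac12>\frac16\ge\beta$. With (3.9)–(3.11) we get
$$\Gamma\le(1-\xi)\big(\|z\|^2-1+2\beta\|v\|^2\big)-\beta\xi+2X_{uz}+\beta\sin\chi+4\eta.$$
Since $\mathbb E\|v\|^2\le2$, the factor multiplying $1-\xi$ has mean at most $-2\beta$. Hence
$$\mathbb E\Gamma\le-\beta(1-\mathbb E\sin\chi)+2\|\mathbb Ez\|+4\mathbb E\eta.$$
Integration, (3.7) and (3.8) prove (b). ∎

If $\theta=0$, then $E'=E$ and $u^T|E|^pu=0$. In that case $\Psi(E',u')\le\Psi(E,u)$ for every unit $u'$.

### 3.2. Local Convergence

We first work with Euclidean angles. Define
$$\phi_*(\kappa)=\tfrac12\arctan\kappa^{-1/2},\qquad\text{so that }\ \phi_*(1)=\frac\pi8\ \text{ and }\ \cos4\phi_*(\kappa)=\frac{\kappa-1}{\kappa+1}.$$
Call an index $k$ *$\varepsilon$-good* if $\|E_k\|\le\varepsilon$ and $0<\sigma_k\le\varepsilon$.

**Proposition 3.5.** *Let $\kappa=\operatorname{cond}(A)$ and $\varepsilon_1>0$. Suppose that one of the following holds at all $\varepsilon_1$-good indices:*

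- (D) $\|z_k\|\le\tan\phi$, *where* $\phi<\phi_*(\kappa)$;
- (R) $\mathbb E_k\|z_k\|^2\le\tau^2<1$ *and* $\|\mathbb E_kz_k\|\le(1-\tau^2)/(12(\kappa+1))$.

*Then the conclusion of Theorem 3.1(a), respectively Theorem 3.2(a), holds. The bound $p_0$ on the exponent depends only on $\kappa$ and on $\phi$ or $\tau$. The constant $C$ also depends on $\varepsilon_1$.*

*Proof.* Take $\beta$ from the corresponding part of Lemma 3.4, and define $\delta>0$ by
$$3\delta=\beta\Big(\cos4\phi-\frac{\kappa-1}{\kappa+1}\Big)\ \text{ under (D)},\qquad3\delta=\frac\beta{\kappa+1}\ \text{ under (R)}.$$
Fix $p\le p_0=\delta/110$. Let $\varepsilon\le\varepsilon_1$ be small, and let $T$ be the first index that is not $\varepsilon$-good. Under (D), all expectations below can be omitted.

*Local estimates.* Let $k<T$ and $\theta_k=\|E_ku_k\|$. Since $H_k=A^{-1}+O(\varepsilon)$, we have $\sigma_{k+1}=O(\varepsilon)\sigma_k$. Thus $\|s_k\|$ and $\|y_k\|$ are comparable to $\sigma_k$, and the update is defined. By (2.2) and (2.3), there is $C_1\ge1$, independent of $\varepsilon$, with
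$$\|e_k\|\le C_1\sigma_k,\qquad\|F_k\|\le C_1\|v_k\|^2\sigma_k,\qquad\sigma_{k+1}\le C_1(\theta_k+\sigma_k)\sigma_k.\tag{3.12}$$

Suppose also that $k+1<T$. Then $r_k\ne0$. The relations $s_{k+1}=-H_{k+1}g_{k+1}$, $y_{k+1}=(A+O(\varepsilon))s_{k+1}$ and (2.2) give
$$a_{k+1}=\pm\big(Z_*^{-1}+O(\varepsilon)\big)r_k.\tag{3.13}$$
If $\theta_k>0$, then (2.3) gives $\sin\angle(r_k,E_ku_k)\le\|e_k\|/\theta_k$. By (1.1), for small $\varepsilon$,
$$\sin\angle(u_{k+1},E_ku_k)\le\frac{\kappa-1}{\kappa+1}+\delta+\min\Big(1,\frac{C_1\sigma_k}{\theta_k}\Big).\tag{3.14}$$
If $k+1=T$, define $u_T=E_ku_k/\theta_k$ for the purposes of this proof, or $u_T=u_k$ when $\theta_k=0$. Then (3.14) holds for every $k<T$ with $\theta_k>0$.

*Descent.* Let $\Psi_k=\Psi(E_k,u_k)$. Apply Lemma 3.4 with $W=I$, and then (3.4). Note that
$$\min(1,C_1\sigma_k/\theta_k)\,\theta_k^p\le(C_1\sigma_k)^p,\qquad\mathbb E_k\|F_k\|^p\le(2C_1\sigma_k)^p.$$
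For some $C_2\ge1$ it follows that
$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\delta\theta_k^p+C_2\sigma_k^p\qquad(k<T).\tag{3.15}$$
The remark after Lemma 3.4 covers the case $\theta_k=0$.

Choose $\varepsilon$ so small that also $(2C_1\varepsilon)^p\le\frac12$. Then $\sigma_{k+1}^p\le\frac12\sigma_k^p$ for $k<T$. The quantity $\Omega_k=\Psi_k+2(C_2+\delta)\sigma_k^p$ satisfies $\rho_k\le\Omega_k\le C_3\rho_k$ for a constant $C_3$, and
$$\mathbb E_k\Omega_{k+1}\le\Omega_k-\delta(\theta_k^p+\sigma_k^p)\qquad(k<T).\tag{3.16}$$

*Conclusion.* If $T<\infty$ and $w_T\ne w_*$, then $\Omega_T\ge\rho_T>\varepsilon^p$. Under (D) this is impossible once $C_3\rho_0\le\varepsilon^p$, because $\Omega_k$ is nonincreasing. Under (R) it has probability at most $C_3\rho_0/\varepsilon^p$, by the maximal inequality for the nonnegative supermartingale $\Omega_{\min(k,T)}$.

Summing (3.16) and using (3.12) gives
$$\mathbb E\sum_{k<T}\Big(\frac{\sigma_{k+1}}{\sigma_k}\Big)^p\le\frac{C_1C_3}\delta\,\rho_0.$$
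Under (D) this proves (3.1). Under (R) the sum is finite almost surely, so its terms tend to zero when $T=\infty$. ∎

*Proof of Theorems 3.1(a) and 3.2(a).* The second rule of Theorem 3.2 is a case of (R).

For the other statements, substitute $\hat w=A^{1/2}w$. The iteration keeps its form, with $\hat H_k=A^{1/2}H_kA^{1/2}$ and $\hat v_k=Z_*^{-1/2}v_k$. The quantities $\sigma_k$ and $\rho_k$ change by bounded factors. We may therefore assume $A=I$, so that $\kappa=1$ and $\|\cdot\|_*$ is Euclidean.

At an $\varepsilon_1$-good index, $b_k=a_k+O(\varepsilon_1)\|a_k\|$. If $\phi_k\le\phi<\pi/8$ and $\varepsilon_1$ is small, then (D) holds with the angle $(\phi+\pi/8)/2$.

For the first rule of Theorem 3.2, normalizing $v_k$ gives
$$z_k=\Big(\frac{b_k}{b_k^Tu_k}-u_k\Big)+\frac{x_k}{b_k^Tu_k}.$$
This vector has conditional mean $O(\varepsilon_1)$ and second moment at most $\tau^2+O(\varepsilon_1)$. For small $\varepsilon_1$, (R) holds with $\tau^2$ replaced by $(1+\tau^2)/2$. ∎

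### 3.3. Implications

We record three further results, with most of their proofs in the appendices. The first concerns Greenstadt's update, which is used in the experiments of [3], and PSB. Their tolerance to worst-case changes of the vector shrinks with the conditioning of the problem, whereas that of BFGS and DFP does not.

**Corollary 3.6.** *Let $\kappa=\operatorname{cond}(A)$, and allow all vectors with Euclidean angle $\angle(v_k,a_k)\le\phi$.*

(a) *If $\phi<\phi_*(\kappa)$, the conclusion of Theorem 3.1(a) holds with $p_0=p_0(\phi,\kappa)$.*

(b) *If $2\phi_*(\kappa)<\phi<\pi/2$, it fails for the quadratic with $A=\operatorname{diag}(\kappa,1)$: from arbitrarily good starts, $\|E_k\|$ can exceed a fixed positive number.*

*Proof.* Part (a) is case (D) of Proposition 3.5. Part (b) is proved in Appendix A. ∎

The angle $\pi/8$ is the endpoint of a sharp curve, which applies even when $H_k$ is far from $A^{-1}$.

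**Theorem 3.7.** *Consider a run that converges R-linearly to $w_*$. Suppose that, for all large $k$,*
$$H_k\succ0,\qquad\operatorname{cond}(A^{1/2}H_kA^{1/2})\le\kappa,\qquad\phi_k\le\phi.$$
*If $\phi<\phi_*(\kappa)$, the convergence is Q-superlinear. For every $\kappa>1$ this fails at $\phi=\phi_*(\kappa)$.*

*Proof.* See Appendix B and Section 4.1. ∎

The last result concerns an established method whose vector is not controlled by the step length. Bofill's update [1] is widely used to locate transition states of molecules. In the notation of the direct form it reads
$$B_{k+1}=(1-\omega_k)B_{k+1}^{\rm PSB}+\omega_k\Big(B_k+\frac{r_kr_k^T}{r_k^Ts_k}\Big),\qquad\omega_k=\frac{(r_k^Ts_k)^2}{\|r_k\|^2\|s_k\|^2},\tag{3.17}$$
and it equals PSB when $r_k^Ts_k=0$. Otherwise it is (2.1) with
$$v_k=\sqrt{1-\omega_k}\,u_k+\big(1-\sqrt{1-\omega_k}\big)\frac{r_k}{r_k^Tu_k}.$$
The angle between $v_k$ and $s_k$ depends only on $\omega_k$, so nothing forces the hypothesis of [2] to hold.

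**Theorem 3.8.** *Let $A$ be nonsingular, possibly indefinite. If $(w_0,B_0)$ is sufficiently close to $(w_*,A)$, then the iteration with update (3.17) is well defined and converges Q-superlinearly to $w_*$.*

*Proof.* See Appendix C. ∎

## 4. Extremal Examples

The examples are quadratics with rank-one errors, a setting that Powell [17] used to study BFGS and DFP. Let $E_k=\lambda_kn_kn_k^T$ with $\|n_k\|=1$. After a change of sign if necessary, write
$$n_k=\cos\alpha_k\,u_k+\sin\alpha_k\,n_k',$$
where $\alpha_k\in[0,\pi/2]$ and $n_k'\perp u_k$ is a unit vector. Then (2.3) gives
$$E_{k+1}=\lambda_kxx^T,\qquad x=\sin\alpha_k\,n_k'-\cos\alpha_k\,z_k.\tag{4.1}$$

In the rest of this section $f=\frac12\|w\|^2$. By the change of variables in Section 3.2, this loses no generality for Theorem 3.1(b). We take
$$H_k=I-(1-h_k)n_kn_k^T,\qquad0<h_k<1.$$
Thus $\lambda_k=h_k-1$ in the inverse form and $\lambda_k=1/h_k-1$ in the direct form. With $t_k=\tan\angle(w_k,n_k)$, one step gives
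$$w_{k+1}=(1-h_k)(n_k^Tw_k)n_k,\qquad\frac{\sigma_{k+1}}{\sigma_k}=\frac{1-h_k}{\sqrt{1+t_k^2}},\qquad\tan\alpha_k=\frac{t_k}{h_k}.\tag{4.2}$$

### 4.1. Deterministic Vectors

Choose $z_k=-\tau_kn_k'$ with $\tau_k=\tan\phi_k$. The run stays in a plane, $n_{k+1}=\pm n_k'$, and (4.1)–(4.2) give
$$t_kt_{k+1}=h_k,\qquad\frac{\lambda_{k+1}}{\lambda_k}=\frac{(1+\tau_kt_{k+1})^2}{1+t_{k+1}^2}.\tag{4.3}$$

*Sharpness in Theorem 3.7.* Take $h_k=1/\kappa$, $t_k=\kappa^{-1/2}$ and $\phi_k=\phi=\phi_*(\kappa)$. Then $t_k=\tan2\phi$, and the ratio in (4.3) is $(\cos2\phi+\tan\phi\sin2\phi)^2=1$. These constant sequences therefore describe a run. By (4.2), $\sigma_{k+1}/\sigma_k$ is a constant in $(0,1)$. ∎

*Proof of Theorem 3.1(b).* Let $\tau_*=\tan(\pi/8)$, so that $1-\tau_*^2=2\tau_*$. Fix $t_0\in(0,1)$ and prescribe
$$\frac1{t_k}=\frac1{t_0}+\delta k,\qquad h_k=t_kt_{k+1},\qquad\delta=\frac{\tau_*(1-t_0)^2}4.$$
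We must find $\tau_k\in[0,\tau_*]$ satisfying (4.3).

In the direct form, the required ratio $\lambda_{k+1}/\lambda_k$ is
$$\frac{1/h_{k+1}-1}{1/h_k-1}=1+\frac{2\delta t_k}{1-h_k}\le1+\tau_*(1-t_0)t_{k+1},$$
since $t_k\le2t_{k+1}$ and $h_k\le t_0$. In the inverse form it is $(1-h_{k+1})/(1-h_k)$, which lies between $1$ and the direct ratio.

The right side of the second equation in (4.3) is less than $1$ at $\tau_k=0$. At $\tau_k=\tau_*$ it equals
$$1+\frac{2\tau_*t_{k+1}(1-t_{k+1})}{1+t_{k+1}^2}\ge1+\tau_*(1-t_0)t_{k+1}.$$
A suitable $\tau_k$ exists by continuity.

Both $\sum h_k$ and $\sum t_k^2$ are finite, so (4.2) shows that $\sigma_k$ decreases to a positive limit. Finally, $\|w_0\|$ can be arbitrarily small, and $H_0\to I$ as $t_0\to1$. ∎

### 4.2. Random Vectors

*Proof of Theorem 3.2(b).* Here $a_k=b_k$, so the two rules coincide. Let $z_k$ be a unit vector orthogonal to $u_k$ and $n_k'$, multiplied by an independent fair sign. It has mean zero and relative variance one.

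The vector $x$ in (4.1) then has norm one. Hence $h_k=h$ is constant, and $|n_k^Tn_{k+1}|=\sin^2\alpha_k$. By (4.2), the angles $\psi_k=\angle(w_k,n_k)$ satisfy
$$\cos\psi_{k+1}=\sin^2\!\big(\arctan(h^{-1}\tan\psi_k)\big)$$
for either sign. This map decreases continuously from $\pi/2$ to $0$, so it has a fixed point $\psi\in(0,\pi/2)$. Starting there gives $\sigma_{k+1}/\sigma_k=(1-h)\cos\psi$ for all $k$. Both $1-h$ and $\|w_0\|$ can be arbitrarily small. ∎

## 5. Conclusion

Superlinear convergence of rank-2 secant methods does not require asymptotically orthogonal projections. It survives arbitrary changes of the BFGS or DFP vector up to any angle below $\pi/8$, and unbiased random changes of relative variance below one. Neither bound can be improved. This gives a precise rule for designing methods from the general compact representations of [3].

The results concern unit steps, exact gradients and full memory, and we have not optimized the size of the convergence neighborhoods. The exact critical angle around Greenstadt's update and PSB remains open within the factor of two in Corollary 3.6.

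## Appendix A. Proof of Corollary 3.6(b)

Let $E_0=\lambda_0n_0n_0^T$ with $\lambda_0>0$, let $u_{-1}\perp n_0$ be a unit vector, and choose $z_k=-\tan\phi\;n_k'$. By (4.1), $n_k\perp u_{k-1}$ for all $k$, and
$$\lambda_{k+1}=(\cos\psi_k+\tan\phi\sin\psi_k)^2\lambda_k,\qquad\psi_k=\angle(u_{k-1},u_k).\tag{A.1}$$
If $\psi_k\ne0$, then $r_k$ is a nonzero multiple of $n_k$. For a quadratic, the error term in (3.13) is $O(\lambda_k+\lambda_{k+1})=O(\lambda_k)$. The lines $\ell_k=\mathbb Ru_k$ therefore satisfy
$$\angle\big(\ell_{k+1},J(\ell_{k-1})\big)=O(\lambda_k),\qquad J(\ell)=Z_*^{-1}\ell^\perp.$$
The map $J$ takes a line to its $Z_*$-orthogonal complement, so it is a smooth involution.

The equality case of (1.1) provides a line $\ell$ for which $\psi=\angle(\ell,J\ell)$ satisfies $\cos\psi=(\kappa-1)/(\kappa+1)$. Thus $\psi=4\phi_*(\kappa)$. Since $\phi>\psi/2$, we have $\cos\psi+\tan\phi\sin\psi>1$. Choose $\ell'\ne\ell$ close to $\ell$. In the cycle $\ell,\ell',J\ell,J\ell'$, consecutive lines are then distinct, and the four factors in (A.1) have product greater than one.

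By continuity, there are $\delta,\lambda_*>0$ and a neighborhood $\mathcal U$ of $(\ell,\ell')$ with the following property. If $(\ell_{4j-1},\ell_{4j})\in\mathcal U$ and $\lambda_{4j}\le\lambda_*$, then the next four steps are defined, multiply $\lambda_{4j}$ by at least $1+\delta$, and move the pair of lines by $O(\lambda_{4j})$.

Start at $(\ell_{-1},\ell_0)=(\ell,\ell')$, which fixes only the directions of $n_0$ and $w_0$. While $\lambda_{4j}\le\lambda_*$, the displacements are dominated by a geometric series with sum $O(\lambda_*/\delta)$. After decreasing $\lambda_*$, the pair cannot leave $\mathcal U$ during this time. So $\lambda_k$ eventually exceeds $\lambda_*$, however small $\lambda_0$ and $\|w_0\|$ are. ∎

## Appendix B. Proof of Theorem 3.7

We may assume that the run is infinite and that $A=I$. All statements below are for large $k$. Put $\bar\sigma_k=\sigma_k+\sigma_{k+1}$, so that $\sum\bar\sigma_k^p<\infty$ for every $p>0$.

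We have $y_k=s_k+O(\bar\sigma_k)\|s_k\|$. Hence $\|z_k\|\le\tan\phi'$ for a fixed $\phi'\in(\phi,\phi_*(\kappa))$, and $\|e_k\|,\|F_k\|=O(\bar\sigma_k)$. The secant equation $H_ky_{k-1}=s_{k-1}$ and the bound on the condition number place the spectrum of $H_k$ in $[1/(2\kappa),2\kappa]$.

Let $W_k=H_k^{-1}$ in the inverse form and $W_k=I$ in the direct form. Then $W_k$ commutes with $E_k$ and $\operatorname{cond}(W_k)\le\kappa$. By (2.2) and (2.3),
$$g_{k+1}=\pm\|a_k\|\,W_k(E_ku_k-e_k).\tag{B.1}$$
Apply (1.1) to $s_{k+1}=-H_{k+1}g_{k+1}$, and note that $\angle(u_{k+1},s_{k+1})\to0$. When $\theta_k=\|E_ku_k\|>0$, this gives
$$\sin\angle(u_{k+1},W_kE_ku_k)\le\frac{\kappa-1}{\kappa+1}+o(1)+\min\Big(1,\frac{\kappa\|e_k\|}{\theta_k}\Big).$$

Since $\cos4\phi'>(\kappa-1)/(\kappa+1)$, we can apply Lemma 3.4(a) with $K=\kappa$ and small $p$. As in (3.15), there is $\delta>0$ with
$$\Psi_{k+1}\le\Psi_k-\delta\theta_k^p+C\bar\sigma_k^p.$$
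Because $\Psi_k\ge0$, it follows that $\theta_k\to0$. By (B.1), $\|g_{k+1}\|=o(\|s_k\|)$. Thus $\sigma_{k+1}=o(\sigma_k+\sigma_{k+1})$, which is Q-superlinear convergence. ∎

## Appendix C. Proof of Theorem 3.8

Fix $p=1/200$. Let $E$ be symmetric, $\|u\|=1$, $\theta=\|Eu\|>0$, $\alpha=u^TEu$, $\omega=\alpha^2/\theta^2$ and $P=I-uu^T$. For a quadratic, (3.17) maps the error $E$ to
$$E^+=(1-\omega)PEP+\omega E-\alpha\theta^{-2}Euu^TE.$$
Write $m_j=u^T|E|^ju$. We first prove that
$$\operatorname{tr}|E^+|^p\le\operatorname{tr}|E|^p-\frac p4m_p.\tag{C.1}$$

We use the notation of Section 3.1, now with $\Delta=\det(I+iE^+/t)/\det(I+iE/t)$. By (3.5) with $v=u$, the determinant ratio for $PEP$ is $N_{uu}$. Moreover,
$$|N_{uu}|\le\sqrt\xi\le1-\tfrac12(1-\xi).$$
If $\alpha=0$, then (C.1) follows at once from (3.2).

Let $\alpha\ne0$. The determinant ratio for $E-Euu^TE/\alpha$ is $1-u^TEGu/\alpha=u^TENu/\alpha$. This matrix differs from $PEP$ by a matrix of rank at most one, so the determinant is affine along the segment between them. Therefore
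$$\Delta=(1-\omega)N_{uu}+\alpha\theta^{-2}\,u^TENu.$$

We bound $\Delta$ in two ways. Put $t_*=\theta^2/|\alpha|$ and $l(t)=u^T\min(I,|E|/t)u$, where the minimum is taken eigenvalue by eigenvalue. Then $\int l\,d\mu=m_p/(1-p)$ and $|u^TENu|\le t\,l(t)$, so
$$|\Delta|\le\sqrt\xi+(t/t_*)\,l(t).\tag{C.2}$$
Also $|u^TENu|\le|\alpha|+\theta^2/t$, and $\omega(1-\sqrt\xi)\le\sqrt{\omega(1-\xi)}\le|\alpha|/t$. Hence
$$|\Delta|\le(1-\omega)\sqrt\xi+\omega+|\alpha|/t\le\sqrt\xi+2|\alpha|/t.\tag{C.3}$$

Use $\log|\Delta|\le|\Delta|-1$, with (C.2) for $t<t_*/10$ and (C.3) otherwise. By (3.2),
$$\frac{\gamma_p}p\big(\operatorname{tr}|E^+|^p-\operatorname{tr}|E|^p\big)\le-\frac{\gamma_p}2m_p+\frac{m_p}{10(1-p)}+\frac{20p}{1-p}|\alpha|t_*^{p-1}.$$
Hölder's inequality gives $|\alpha|t_*^{p-1}\le m_1^{2-p}/m_2^{1-p}\le m_p$. The last two terms thus sum to at most $0.2\,m_p/0.995\le\gamma_pm_p/4$, which proves (C.1).

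Now consider an $\varepsilon$-good index, with $\varepsilon$ small. The estimates $\|e_k\|=O(\sigma_k)$ and $\sigma_{k+1}^p\le\frac12\sigma_k^p$ from Section 3.2 need only that $A$ is nonsingular. If $r_k=0$, then $w_{k+1}=w_*$. Otherwise set
$$\tilde F=e_ku_k^T+u_ke_k^T-(e_k^Tu_k)u_ku_k^T,\qquad E=E_k-\tilde F,\qquad u=u_k.$$
Then $g_{k+1}=r_k=-\|s_k\|Eu$. The increment $B_{k+1}-B_k$ depends only on $r_k$ and $s_k$, so $E_{k+1}=E^+ +\tilde F$.

Since $\|E\|\le1$, we have $m_p\ge\|Eu\|^2$. Applying (C.1), and (1.2) twice, gives
$$\operatorname{tr}|E_{k+1}|^p\le\operatorname{tr}|E_k|^p+C\sigma_k^p-\frac p4\,\frac{\|g_{k+1}\|^2}{\|s_k\|^2}.$$
Hence $\operatorname{tr}|E_k|^p+2C\sigma_k^p$ decreases by at least $\frac p4\|g_{k+1}\|^2/\|s_k\|^2$. If this quantity is small initially, every index is $\varepsilon$-good until $w_*$ is reached, and $\sum\|g_{k+1}\|^2/\|s_k\|^2<\infty$. For an infinite run this implies $\sigma_{k+1}/\sigma_k\to0$. ∎
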